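# Allocating Indivisible Items When the Quantile Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the quantile valuations of Aziz, Narang and Suzuki, an agent values a bundle at the $\tau$-quantile of its item values. We ask what a planner can guarantee when the agents share a quantile $\tau$ that the planner does not know. We seek one deterministic allocation whose welfare at quantile $\tau+\varepsilon$ is within a constant factor of the optimum at $\tau$, for every $\tau\le 1-\varepsilon$. Optimizing for the median achieves $\varepsilon=1/2$. We determine the threshold for $\varepsilon$, as the number of items per agent grows, for every $p$-mean welfare function. For balanced allocations it is $1/e$ when $p<0$ and $1/2$ when $p\ge0$. For unconstrained allocations it is $1/2$ when $p\le0$ and $0$ when $p>0$. For balanced egalitarian welfare with $k$ items per agent, a polynomial time algorithm achieves the shift $1/e+3/k$ with no loss in value. In this setting we also characterize all achievable rank guarantees, for every number of agents and every bundle size.

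## 1 Introduction

Welfare maximization with indivisible items usually presumes that the planner knows how agents aggregate item values. In the model of Aziz, Narang and Suzuki [1], this aggregation is governed by one number, the quantile $\tau$. Their motivating example is a school dividing students among teachers. A teacher may judge a class by its weakest student ($\tau=0$), its median student ($\tau=1/2$) or its strongest student ($\tau=1$).

A school can estimate how well each student would do with each teacher. It is much less likely to know which quantile will be used to judge the classes. The error can be costly: an allocation that is optimal for one quantile may have zero welfare under another. We therefore ask:

> *How good can a single allocation be for all quantiles at once?*

**Shifting the Quantile.** Approximating values alone is hopeless for egalitarian welfare, even with two agents (Example 1). We also allow an error in rank, which is the usual measure of accuracy for quantiles [9]. An allocation is *robust with shift $\varepsilon$* if, for every $\tau\le1-\varepsilon$, its welfare at $\tau+\varepsilon$ is comparable to the best possible welfare at $\tau$. An allocation that is optimal for the median has shift $1/2$. The issue is whether a planner can do better than this guess.

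### 1.1 Our Results

We consider the $p$-means of the agents' values. These include utilitarian social welfare (USW, $p=1$), Nash welfare ($p=0$) and egalitarian social welfare (ESW, $p=-\infty$). There are $n$ agents and $m$ items, and $k=\lfloor m/n\rfloor$. Table 1 answers the question for every $p$.

| | $p<0$, including ESW | $p=0$ (Nash) | $p>0$, including USW |
|---|---|---|---|
| **Balanced** | $1/e$ (Th. 4, 5) | $1/2$ (Th. 1) | $1/2$ (Th. 1) |
| **Unconstrained** | $1/2$ (Th. 6) | $1/2$ (Th. 6) | $0$ (Prop. 2, after [1]) |

*Table 1: The threshold shift for a constant approximation by one deterministic allocation, with a common unknown quantile and large $k$. The lower bounds use no complexity assumption. The upper bounds of $1/2$ are existence statements.*

**Egalitarian Welfare.** Our main result is a polynomial time algorithm for balanced allocations. Its output has ESW at quantile $\tau+1/e+3/k$ at least as large as the optimal ESW at $\tau$, whenever the shifted quantile is at most $1$. No fixed shift below $1/e$ permits any finite approximation ratio. Both statements follow from an exact characterization. Suppose that each agent's $\varphi(r)$-th best item should be worth at least the best value that can be guaranteed to everyone's $r$-th best item. For nondecreasing $\varphi$ with $\varphi(0)=0$, this is achievable in all instances if and only if
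$$\sum_{r=1}^k\frac{\varphi(r)-\varphi(r-1)}{r}\le 1 .$$
Theorems 2 and 3 also give the exact condition for each fixed $n$. For unconstrained allocations, the median guess cannot be improved, even with two agents.

**Utilitarian Welfare and Other Means.** For balanced allocations, the threshold jumps exactly at Nash welfare. For finite $p<0$, the shift $1/e+3/k$ is achievable with ratio $4^{1/|p|}$. For fixed rational $p<0$, a slightly larger shift gives a constant ratio in polynomial time. For $p\ge0$, no fixed shift below $1/2$ gives a finite ratio.

**Identical Valuations.** With identical valuations, one balanced allocation with shift $1/e+3/k$ loses no value for any $p$-mean. It is computed from the ranking of the items alone. For each finite $p$, no fixed shift below $1/e$ avoids a loss in value (Theorem 7).

### 1.2 Related Work

**Quantile based preferences.** The closest work is [1], which takes the quantiles as input. It shows that balanced ESW can be maximized in polynomial time, and it gives an $\frac{n}{n-1}$-approximation for unconstrained USW. A small adaptation of the latter algorithm yields the entry $0$ in Table 1. Caragiannis, Frank and Roy [4] study quantile utilities over lotteries. In voting, they show that a lottery efficient for all quantile profiles exists only when the voters share a top alternative. We know of no earlier quantitative study of item allocation with an unknown quantile. The quantile shares of Babichenko et al. [2] concern a different object, the value distribution of a random bundle.

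**Simultaneous approximation.** Solutions that serve many objectives at once are studied by Kumar and Kleinberg [12], Goel and Meyerson [8], Barman and Sundaram [3], and Gupta, Moondra and Singh [10]. Those works vary the aggregation *across agents*. We vary the aggregation *within a bundle*.

**Borrowed techniques.** Lemma 4 uses the doubling method of online bidding, as applied by Chrobak et al. [5]. The trimming step in Theorem 5 is a form of the filtering of Lin and Vitter [14]. A sum of the same form as the one displayed above arises in multiple testing under arbitrary dependence [11, 13]. Our proofs rely only on Hall's theorem and on standard integrality and algorithmic facts about network flows [7].

## 2 Model

We write $[t]=\{1,\dots,t\}$ and $H_t=\sum_{j=1}^t1/j$. An instance $I=\langle N,M,v\rangle$ has agents $N=[n]$, a set $M$ of $m\ge n$ items, and values $v_i(g)\ge0$. Values are rational in algorithmic statements. The instance does not specify a quantile.

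For a bundle $B$ and $r\le|B|$, let $v_i^{(r)}(B)$ be the $r$-th largest value that agent $i$ has for an item of $B$.

**Definition 1 (Quantile Valuations [1]).** For $\tau\in[0,1]$ and $b\ge 1$, let
$$\rho(\tau,b)=\min\{b,\ \lfloor(1-\tau)b\rfloor+1\}.$$
A nonempty bundle has value $v_i^\tau(B)=v_i^{(\rho(\tau,|B|))}(B)$. The empty bundle has value $0$.

For $\tau>0$ this is the $\lceil\tau|B|\rceil$-th smallest value in $B$. The value $v_i^\tau(B)$ is nondecreasing in $\tau$, and $\rho(\tau,b)\ge(1-\tau)b$.

**Allocations.** An allocation $A=(A_1,\dots,A_n)$ is a partition of $M$. It is *balanced* if each bundle has $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$ items. Throughout, $k=\lfloor m/n\rfloor$.

**Definition 2 ($p$-Mean Welfare).** For real $p\ne0$, let $W_p(x)=(\frac1n\sum_i x_i^p)^{1/p}$. Let $W_0$ be the geometric mean and $W_{-\infty}$ the minimum. For $p\le0$, we set $W_p(x)=0$ if some $x_i=0$. We write $W_p^\tau(A)$ for the mean of the values $v_i^\tau(A_i)$, and $W_p^{(r)}(A)$ for the mean of the values $v_i^{(r)}(A_i)$.

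**Definition 3 (Robust Allocations).** Let $\Pi$ be the set of balanced allocations or the set of all allocations. For $\varepsilon\ge0$ and $\alpha\ge1$, an allocation $A\in\Pi$ is *$(\varepsilon,\alpha)$-robust* for $W_p$ if
$$W_p^{\tau+\varepsilon}(A)\ \ge\ \frac1\alpha\max_{B\in\Pi}W_p^\tau(B)\qquad\text{whenever }0\le\tau\le1-\varepsilon .$$
The *threshold* is the infimum of those $\varepsilon$ for which there are constants $\alpha$ and $k_0$ such that every instance with $k\ge k_0$ has an $(\varepsilon,\alpha)$-robust allocation.

As in [1], balanced allocations are compared only with balanced allocations.

**Example 1.** Consider two agents and four items, where $\Lambda$ is large.

| | $g_1$ | $g_2$ | $g_3$ | $g_4$ |
|---|---|---|---|---|
| $v_1$ | $\Lambda$ | $\Lambda$ | $0$ | $0$ |
| $v_2$ | $\Lambda$ | $\Lambda$ | $1$ | $1$ |

At $\tau=0$, the only balanced allocation with positive ESW gives $\{g_1,g_2\}$ to agent 1. At $\tau=1$, this allocation has ESW $1$, whereas separating $g_1$ and $g_2$ gives ESW $\Lambda$. Thus no finite ratio is possible without a shift.

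**Observation 1.** *An allocation $A$ that maximizes $W_p^{1/2}$ over $\Pi$ is $(1/2,1)$-robust.*

Indeed, for $\tau\le1/2$ and $B\in\Pi$ we have $W_p^{\tau+1/2}(A)\ge W_p^{1/2}(A)\ge W_p^{1/2}(B)\ge W_p^\tau(B)$.

## 3 Balanced Allocations

We first restate robustness in terms of ranks. For $r\in[k]$, an *$r$-packing* is a tuple $S=(S_1,\dots,S_n)$ of disjoint bundles with $r$ items each. Let $\mathrm{OPT}_r$ be the maximum of $W_p^{(r)}(S)$ over all $r$-packings. It is nonincreasing in $r$.

Disjoint bundles of size at most $k$ can always be *completed* to a balanced allocation by adding the remaining items. Adding items to a bundle never lowers its $r$-th largest value.

**Definition 4 (Schedules).** A *schedule* is a nondecreasing map $\varphi:\{0,\dots,k\}\to\{0,\dots,k\}$ with $\varphi(0)=0$. Its increments are $d_r=\varphi(r)-\varphi(r-1)$. A balanced allocation $A$ *meets $\varphi$ with ratio $\alpha$* if
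$$W_p^{(\varphi(r))}(A)\ge\mathrm{OPT}_r/\alpha\qquad\text{whenever }\varphi(r)\ge1 .$$
For an integer $s\ge0$, let $\varphi_s(r)=\max\{r-s,0\}$.

**Lemma 1.** *Let $A$ be a balanced allocation.*

*(a) If $A$ meets $\varphi_s$ with ratio $\alpha$ and $\varepsilon k\ge s+2$, then $A$ is $(\varepsilon,\alpha)$-robust.*

*(b) If $m=kn$ and $A$ is $(\varepsilon,\alpha)$-robust, then $A$ meets $\varphi_{\lceil\varepsilon k\rceil}$ with ratio $\alpha$.*

*Proof.* (a) Fix $\tau\le1-\varepsilon$ and let $r=\rho(\tau,k)$. In a balanced allocation $B$, every bundle satisfies $\rho(\tau,|B_i|)\ge r$. Keeping the best $r$ items of each bundle shows that $W_p^\tau(B)\le\mathrm{OPT}_r$.

For $b\in\{k,k+1\}$ we have $(1-\tau-\varepsilon)b\le(1-\tau)k-s-1$. Hence
$$1\le\rho(\tau+\varepsilon,b)\le\lfloor(1-\tau)k\rfloor-s\le r-s .$$
It follows that $W_p^{\tau+\varepsilon}(A)\ge W_p^{(r-s)}(A)\ge\mathrm{OPT}_r/\alpha$.

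(b) Let $s=\lceil\varepsilon k\rceil$ and $s<r\le k$. Put $\tau=1-(r-1)/k$. Then $\tau\le1-\varepsilon$, $\rho(\tau,k)=r$ and $\rho(\tau+\varepsilon,k)=r-s$. Compare $A$ with a completion of an optimal $r$-packing. ∎

For a schedule $\varphi$ and an integer $c\ge0$, define the *demand*
$$D_n(c)=\sum_{\substack{u\in[n],\ r\in[k]\\ ur\le c}}d_r=\sum_{r=1}^k d_r\min\{n,\lfloor c/r\rfloor\}=\sum_{u=1}^n\varphi\big(\min\{k,\lfloor c/u\rfloor\}\big).\tag{1}$$
We call $\varphi$ *$n$-feasible* if $D_n(c)\le c$ for all $c$. Since $D_n(c)\le nk$, any violating $c$ is less than $nk$. Finally, let $K(\varphi)=\sum_r d_r/r$.

**Lemma 2.** *If $K(\varphi)\le1$, then $\varphi$ is $n$-feasible for every $n$. If $K(\varphi)>1$, then $\varphi$ is not $n$-feasible for any sufficiently large $n$. Moreover, $K(\varphi_{\lceil k/e\rceil})\le1$, while $K(\varphi_{\lceil\varepsilon k\rceil})>1$ for fixed $\varepsilon<1/e$ and large $k$.*

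*Proof.* By (1), $D_n(c)\le cK(\varphi)$ and $D_n(n)\ge nK(\varphi)-k$. These give the first two claims.

For $s\le k$ we have $K(\varphi_s)=H_k-H_s$. For $s=\lceil k/e\rceil$, this is at most $\ln(k/s)\le1$. For $s=\lceil\varepsilon k\rceil$, it is at least $\ln\frac{k+1}{s+1}$, which exceeds $1$ for large $k$ when $\varepsilon<1/e$. ∎

### 3.1 Utilitarian and Nash Social Welfare

We show that the median guess is optimal for every $p\ge0$. The same construction limits the ratio for finite $p<0$.

**Theorem 1.** *Fix $\varepsilon<1/2$ and an integer $n>1/(1-2\varepsilon)$. Let $k$ be a sufficiently large multiple of $n$. In each of the following cases, some instance with $n$ agents and $kn$ items has no $(\varepsilon,\alpha)$-robust balanced allocation for $W_p$:*

*(a) $p\ge0$ and $\alpha$ is arbitrary;*

*(b) $-\infty<p<0$ and $\alpha<\big(1+3^{-n}/(2n)\big)^{1/|p|}$.*

*Proof.* Let $b=k/n$ and $s=\lceil\varepsilon k\rceil$. For large $k$ we have $k>2s+b$. Choose nested sets of items $P_1\subset\dots\subset P_n$ with $|P_i|=ib$. Agent $i$ values the items of $P_i$ at $V_i$ and all other items at $\beta<V_i$. These numbers are fixed below.

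**Claim.** For every balanced $A$, there is $j\in[n]$ with $jb>s$ such that $|A_i\cap P_i|<jb-s$ for all $i\le j$.

*Proof of Claim.* Suppose not. Taking $j=n$, some agent $a$ holds at least $k-s$ items of $P_a$. Then $ab\ge k-s>s+b$, so $(a-1)b>s$. Taking $j=a-1$, some agent $i<a$ holds at least $(a-1)b-s$ items of $P_i\subset P_a$. Therefore
$$ab\ge(k-s)+(a-1)b-s,$$
which contradicts $k>2s+b$. ∎

**Choosing the values.** Let $\psi(x)$ be $x^p$, $\ln x$ or $-x^p$ according as $p>0$, $p=0$ or $p<0$. Then $W_p$ is an increasing function of $\sum_i\psi(x_i)$. We choose $V_i$ so that $\psi(V_i)=\psi(\beta)+\gamma_i$, for gains $\gamma_i>0$.

Suppose that $A$ is $(\varepsilon,\alpha)$-robust. Take $j$ from the claim and let $r=jb$. An $r$-packing that gives $P_j$ to agent $j$ has $\psi$-sum at least $n\psi(\beta)+\gamma_j$. At rank $r-s$, the allocation $A$ has $\psi$-sum at most $n\psi(\beta)+\sum_{i>j}\gamma_i$. Lemma 1(b) now gives the following bounds.

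- For $p>0$, take $\beta=0$ and $\gamma_i=\Lambda^{-i}$. Then $\alpha^p\ge\Lambda-1$.
- For $p=0$, take $\beta=1$ and $\gamma_i=\Lambda3^{-i}$. Then $\ln\alpha\ge\Lambda3^{-n}/(2n)$.
- For $p<0$, take $\beta=1$ and $\gamma_i=3^{-i}$. Then $\alpha^{|p|}\ge\frac{n-\gamma_j/2}{n-\gamma_j}\ge1+\frac{3^{-n}}{2n}$.

Choosing $\Lambda$ large in the first two cases completes the proof. ∎

### 3.2 Egalitarian Social Welfare

We now show that $n$-feasibility describes exactly what is possible for ESW. A feasible schedule can be met with ratio $1$. An infeasible one cannot be met with any ratio.

#### Impossibility.

**Theorem 2.** *Let $\varphi$ be a schedule that is not $n$-feasible. For every $p\in[-\infty,0)$ and $\alpha\ge1$, there is an instance with $n$ agents and $kn$ items in which no balanced allocation meets $\varphi$ with ratio $\alpha$ for $W_p$.*

*Proof.* Let $\kappa=n^{1/|p|}$, with $\kappa=1$ for ESW. Then $\min_i x_i\le W_p(x)\le\kappa\min_i x_i$. Choose $\Lambda>\alpha\kappa$.

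Choose $c<nk$ with $D_n(c)>c$, and a set $C$ of $c$ items. For $u\in[n]$, let $a_u=\min\{k,\lfloor c/u\rfloor\}$. Agent $u$ values the items of $C$ at $1$ and all other items at $\Lambda^{-a_u-1}$.

We first show that $\mathrm{OPT}_r\ge\Lambda^{-r}$ for each $r\in[k]$. At most $c/r$ agents have $a_u\ge r$, so each of them can receive $r$ items of $C$. Every other agent values all items at $\Lambda^{-r}$ or more, and can receive any $r$ of the remaining items.

Suppose that $A$ meets $\varphi$ with ratio $\alpha$. If agent $u$ held fewer than $\varphi(a_u)$ items of $C$, we would have
$$W_p^{(\varphi(a_u))}(A)\le\kappa\Lambda^{-a_u-1}<\mathrm{OPT}_{a_u}/\alpha .$$
So each agent $u$ holds at least $\varphi(a_u)$ items of $C$. By (1), this gives $c\ge D_n(c)$, a contradiction. ∎

#### Exact Algorithm.

**Algorithm Overview.** We first compute the optimum for each rank separately. Every agent then receives $d_r$ slots of type $r$, and such a slot accepts any item that the agent values at $\mathrm{OPT}_r$ or more. One bipartite matching fills all the slots.

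> **Algorithm 1:** Slot matching for balanced ESW
>
> **Input:** An instance $\langle N,M,v\rangle$ and an $n$-feasible schedule $\varphi$
>
> 1. For each $r\in[k]$, compute $\mathrm{OPT}_r$ for ESW.
> 2. For each $i\in N$ and $r\in[k]$, create $d_r$ slots of type $r$ owned by $i$. Join each of them to every item $g$ with $v_i(g)\ge\mathrm{OPT}_r$.
> 3. Find a matching that covers all slots. Give each matched item to the owner of its slot.
> 4. Complete the bundles to a balanced allocation and return it.

**Theorem 3.** *Given an instance with $n$ agents and an $n$-feasible schedule $\varphi$, Algorithm 1 returns in polynomial time a balanced allocation that meets $\varphi$ with ratio $1$ for ESW.*

*Proof.* **Existence of the matching.** Let $X$ be a nonempty set of slots, and let $c$ be the number of items adjacent to $X$. List the owners of slots in $X$ as $i_1,\dots,i_t$. Let $r_u$ be the largest type of a slot of $i_u$ in $X$, and order the list so that $r_1\ge\dots\ge r_t$.

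Fix $u\in[t]$ and an optimal $r_u$-packing $S$. For each $w\le u$, agent $i_w$ values every item of $S_{i_w}$ at least at $\mathrm{OPT}_{r_u}\ge\mathrm{OPT}_{r_w}$. These items are therefore adjacent to a slot in $X$. The $u$ bundles are disjoint, so $c\ge ur_u$. Consequently,
$$|X|\le\sum_{u=1}^t\varphi(r_u)\le\sum_{u=1}^n\varphi\big(\min\{k,\lfloor c/u\rfloor\}\big)=D_n(c)\le c .$$
Hall's theorem gives the matching.

**Balancedness and welfare.** Each agent receives $\varphi(k)\le k$ items in Step 3, so Step 4 is possible. Her slots of types at most $r$ supply $\varphi(r)$ items, each worth at least $\mathrm{OPT}_r$ to her.

**Running Time.** Each $\mathrm{OPT}_r$ is one of the at most $mn$ item values. A candidate value is tested by a bipartite matching with $r$ copies of each agent. All the graphs involved have at most $2m$ vertices. ∎

Combining these results with Lemmas 1 and 2 gives the threshold.

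**Theorem 4.** *A balanced allocation that is $(1/e+3/k,\ 1)$-robust for ESW can be found in polynomial time. Conversely, for all $\varepsilon<1/e$, $p\in[-\infty,0)$, $\alpha\ge1$ and $k_0$, some instance with $k\ge k_0$ has no $(\varepsilon,\alpha)$-robust balanced allocation for $W_p$.*

*Proof.* Let $s=\lceil k/e\rceil$. By Lemma 2, we may run Algorithm 1 with $\varphi_s$. Since $s+2\le k/e+3$, Lemma 1(a) gives the first claim.

For the converse, Lemma 2 gives $k\ge k_0$ and $n$ for which $\varphi_{\lceil\varepsilon k\rceil}$ is not $n$-feasible. Apply Theorem 2 and Lemma 1(b). ∎

The characterization has three further consequences for ESW.

- The least $s$ for which $\varphi_s$ can be met for every $n$ is the least $s$ with $H_k-H_s\le1$. This is the number of candidates skipped in the classical secretary problem with $k+1$ candidates [6].
- The schedule $\varphi(r)=\lfloor r/H_n\rfloor$ is $n$-feasible, because $D_n(c)\le\sum_u c/(uH_n)=c$. No divisor $h\in[1,H_n)$ works for all $k$. For large $k$ divisible by $1,\dots,n$, it would give $D_n(k)\ge kH_n/h-n>k$.
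- If $\varphi(1)=1$ and $K(\varphi)\le1$, then $\varphi(k)=1$. So competing with the optimum at $\tau=1$, for every $n$, rules out a guarantee at any rank but the first. This is why Definition 3 stops at $\tau=1-\varepsilon$.

**Heterogeneous quantiles.** The guarantee of Theorem 4 holds agent by agent. Let $\varepsilon=1/e+3/k$, and suppose that agent $i$ has her own quantile $\tau_i\le1-\varepsilon$. Her value at $\tau_i+\varepsilon$ is at least the optimal balanced ESW of a population that shares her quantile. Competing with the optimum for the actual profile of quantiles is harder.

**Proposition 1.** *For $\varepsilon<1/2$, there is an instance with the following property. For every balanced $A$, some profile $(\tau_i)\in[0,1-\varepsilon]^n$ has optimal balanced ESW $1$, while $A$ has ESW $0$ at $(\tau_i+\varepsilon)$.*

*Proof.* Let $n=k$ be large and $m=kn$. All agents value the same $c=k+(n-1)(\lfloor\varepsilon k\rfloor+1)$ items at $1$ and the rest at $0$. Since $c<n(1-\varepsilon)k$, some agent $j$ holds fewer than $(1-\varepsilon)k$ of these items. Hence $v_j^\varepsilon(A_j)=0$. The profile with $\tau_j=0$ and $\tau_i=1-\varepsilon$ for all $i\ne j$ has optimal ESW $1$. ∎

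### 3.3 Means with Negative Exponent

Fix a finite $p<0$. The proof of Theorem 3 used targets that decrease with $r$ for every agent. This can now fail, because optimal packings for different ranks may sacrifice different agents. We therefore merge the packings directly.

**Lemma 3.** *For each $j$ in a finite index set, let $S^j$ be an $r_j$-packing and let $q_j\ge0$ be an integer. If $\sum_jq_j/r_j\le1$, then we can find in polynomial time sets $T_i^j\subseteq S_i^j$ with $|T_i^j|=q_j$ that are disjoint over all pairs $(i,j)$.*

*Proof.* Give the pair $(i,j)$ a supply of $q_j$, which it may send to the items of $S_i^j$. Give each item capacity $1$. Sending $q_j/r_j$ to each item of $S_i^j$ routes all the supply. An item lies in at most one bundle of each packing, so it receives at most $\sum_jq_j/r_j\le1$. Hence an integral flow routes all the supply, and it defines the required sets. ∎

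Let the *cost* of item $g$ to agent $i$ be $c_i(g)=v_i(g)^p\in(0,\infty]$. The cost of a packing $S$ is $\sum_i\max_{g\in S_i}c_i(g)$. Let $C_r$ be the least cost of an $r$-packing. Then $\mathrm{OPT}_r=(C_r/n)^{1/p}$, and ranks with $C_r=\infty$ impose no requirement.

**Lemma 4.** *Let $K(\varphi)\le1$ and $\ell\le k$. Suppose we are given numbers $0<U_1\le\dots\le U_\ell<\infty$ and, for each $r\le\ell$, an $r$-packing of cost at most $U_r$. Then some balanced allocation $A$ satisfies*
$$\sum_i\big(v_i^{(\varphi(r))}(A_i)\big)^p\le4U_r\qquad\text{for all }r\le\ell\text{ with }\varphi(r)\ge1 .$$
*If the $U_r$ are rational, it can be found in polynomial time.*

*Proof.* Put rank $r\le\ell$ in class $\lceil\log_2U_r\rceil$. For each nonempty class $j$, let $r_j$ be its largest rank and $S^j$ the given $r_j$-packing. Let $q_j$ be the sum of $d_r$ over the class. Then $\sum_jq_j/r_j\le K(\varphi)\le1$.

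Apply Lemma 3 and give agent $i$ the set $\bigcup_jT_i^j$. It has $\varphi(\ell)\le k$ items. Complete these bundles to a balanced allocation $A$.

Let $r$ lie in class $j$. The set $\bigcup_{j'\le j}T_i^{j'}$ has $\varphi(r_j)\ge\varphi(r)$ items. Each of them costs agent $i$ at most $\sum_{j'\le j}\max_{g\in S_i^{j'}}c_i(g)$. Summing over the agents gives
$$\sum_i\big(v_i^{(\varphi(r))}(A_i)\big)^p\le\sum_{j'\le j}U_{r_{j'}}\le2^{j+1}<4U_r .\qquad∎$$

**Theorem 5.** *Let $-\infty<p<0$.*

*(a) Every instance has a balanced allocation that is $(1/e+3/k,\ 4^{1/|p|})$-robust for $W_p$.*

*(b) For fixed rational $p$ and rational $\delta\in(0,1]$, a balanced allocation that is $\big(1/e+\delta+4/k,\ (8/\delta)^{1/|p|}\big)$-robust for $W_p$ can be found in polynomial time.*

*Proof.* Let $s=\lceil k/e\rceil$, so that $K(\varphi_s)\le1$.

(a) Apply Lemma 4 to $\varphi_s$, with optimal packings and $U_r=C_r$, over the ranks where $C_r$ is finite. The resulting allocation meets $\varphi_s$ with ratio $4^{1/|p|}$. Now use Lemma 1(a).

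(b) Round every finite cost up to an integer power of two. This takes polynomial time because $p$ is a fixed rational. For each $r\in[k]$, use a minimum cost flow to find an $r$-packing that minimizes the *total* rounded cost of all its items. Call this total $Z_r$, and set $Z_r=\infty$ if no packing has a finite total. Then $Z_r$ is nondecreasing, and $Z_r\le2kC_r$.

Let $h=\lceil\delta k\rceil$. For each $r\in[k]$ with $r+h\le k$ and $Z_{r+h}<\infty$, take the computed $(r+h)$-packing. Delete the $h$ items of largest rounded cost from each bundle. Every remaining item costs at most a $1/h$ fraction of the original rounded total of its bundle. So we obtain an $r$-packing of cost at most $U_r=Z_{r+h}/h$.

Apply Lemma 4 to these packings and $\varphi_s$. For $s+h<r\le k$ with $C_r<\infty$, we get
$$\sum_i\big(v_i^{(r-h-s)}(A_i)\big)^p\le4U_{r-h}=\frac{4Z_r}{h}\le\frac8\delta\,C_r .$$
Hence $A$ meets $\varphi_{s+h}$ with ratio $(8/\delta)^{1/|p|}$. Since $s+h+2\le k/e+\delta k+4$, Lemma 1(a) completes the proof. ∎

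Fix a shift strictly between $1/e$ and $1/2$. By Theorems 1(b) and 5(a), the best ratio for large $k$ is $\exp(\Theta(1/|p|))$, with constants depending on the shift. It tends to $1$ as we approach ESW and diverges as we approach Nash welfare.

## 4 Unconstrained Allocations

Without the balance requirement, the situation is reversed. Positive exponents need no shift, while all other exponents need the full shift of $1/2$.

### 4.1 Utilitarian Social Welfare

We use the scapegoat algorithm of [1, Theorem 5], with the scapegoat chosen without reference to the quantile.

**Proposition 2.** *For $p>0$ and $n\ge2$, every instance has an allocation that is $\big(0,(\tfrac n{n-1})^{1/p}\big)$-robust for $W_p$ over all allocations. For USW it can be found in polynomial time.*

*Proof.* Choose distinct items $g_1,\dots,g_n$ that maximize $Y=\sum_iv_i(g_i)^p$. This is a maximum weight matching problem. In any allocation and at any quantile, each agent with a nonempty bundle obtains the value of one of her own items. So the sum of the $p$-th powers of the agents' values is at most $Y$.

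Give $g_i$ to each agent $i$, and give all other items to an agent who minimizes $v_i(g_i)$. The other $n-1$ agents hold singletons. They contribute at least $(1-1/n)Y$ at every quantile. ∎

### 4.2 Egalitarian and Nash Social Welfare

Different quantiles can now call for very different bundle sizes. Two agents and two candidate quantiles already force the median guess.

**Theorem 6.** *Let $p\in[-\infty,0]$, $\varepsilon<1/2$ and $\alpha\ge1$. For every sufficiently large $k$, some instance with two agents and $2k$ items has no $(\varepsilon,\alpha)$-robust allocation for $W_p$ over all allocations.*

*Proof.* Choose $\Lambda>\alpha^2$, a set $P$ of $k$ items, and an item $g^*\notin P$. Agent 1 values the items of $P$ at $\Lambda$ and all others at $0$. Agent 2 values $g^*$ at $\Lambda$ and all other items at $1$. Suppose that $A$ is $(\varepsilon,\alpha)$-robust.

At $\tau=1/2$, the allocation $(M\setminus\{g^*\},\{g^*\})$ has welfare $\Lambda$, because $\rho(1/2,2k-1)=k$. If agent 2 valued $A_2$ at $1$ or less at quantile $1/2+\varepsilon$, then
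$$W_p^{1/2+\varepsilon}(A)\le W_0^{1/2+\varepsilon}(A)\le\sqrt\Lambda<\Lambda/\alpha .$$
So her value is $\Lambda$, which requires $\rho(1/2+\varepsilon,|A_2|)=1$. Hence $|A_2|\le L$, where $L=1/(1/2-\varepsilon)$.

For large $k$, it follows that $\rho(\varepsilon,|A_1|)\ge(1-\varepsilon)(2k-L)>k$. Thus $v_1^\varepsilon(A_1)=0$, and so $W_p^\varepsilon(A)=0$. However, the allocation $(P,M\setminus P)$ has welfare at least $1$ at $\tau=0$. This is a contradiction. ∎

Together with Observation 1, this completes Table 1.

## 5 Identical Valuations

We return to balanced allocations and assume that $v_i=v$ for all $i$. Label the items so that $v(g_1)\ge\dots\ge v(g_m)$.

### 5.1 Utilitarian Welfare

The condition that governs ESW for general valuations now governs exact guarantees for USW and for every other finite $p$.

**Theorem 7.** *Let valuations be identical.*

*(a) If $\varphi$ is $n$-feasible, then one balanced allocation meets $\varphi$ with ratio $1$ for all $p$ simultaneously. It can be found in polynomial time from the ranking of the items.*

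*(b) If $\varphi$ is not $n$-feasible, there is an instance with $n$ agents and $kn$ items in which no balanced allocation meets $\varphi$ with ratio $1$ for any finite $p$.*

*In particular, one balanced allocation is $(1/e+3/k,1)$-robust for all $p$. For finite $p$, ratio $1$ cannot be guaranteed with a fixed shift below $1/e$, however large $k$ is.*

*Proof.* (a) For each $u\in[n]$ and $r\in[k]$, give agent $u$ exactly $d_r$ slots with deadline $ur$. Sort all slots by deadline, and assign $g_t$ to the $t$-th slot. The number of slots with deadline at most $c$ is $D_n(c)\le c$. So each slot receives an item whose index is at most its deadline. Complete the bundles to a balanced allocation $A$. Then
$$v^{(\varphi(r))}(A_u)\ge v(g_{ur})\qquad\text{whenever }\varphi(r)\ge1 .$$

In any $r$-packing, the $u$ bundles with the largest minimum values contain $ur$ items. So the $u$-th largest minimum is at most $v(g_{ur})$. Since every $W_p$ is symmetric and monotone, $W_p^{(\varphi(r))}(A)\ge\mathrm{OPT}_r$.

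(b) Choose $c<nk$ with $D_n(c)>c$. Give $c$ items value $2$ and all other items value $1$. Some $r$-packing gives value $2$ to $n_r=\min\{n,\lfloor c/r\rfloor\}$ agents.

Suppose that $A$ meets $\varphi$ with ratio $1$, and let $y_i$ be the number of items of value $2$ in $A_i$. For finite $p$, the mean $W_p$ is strictly increasing on positive vectors. Hence, for every $r$, at least $n_r$ agents have $y_i\ge\varphi(r)$. This yields the contradiction
$$c=\sum_iy_i\ \ge\ \sum_i\ \sum_{r:\,\varphi(r)\le y_i}d_r\ \ge\ \sum_rd_rn_r=D_n(c).$$

The final statement follows from Lemmas 1 and 2. ∎

### 5.2 Egalitarian Welfare

When $m=kn$, ESW needs no shift. Deal the items $g_1,g_2,\dots$ to the agents cyclically. Every agent's $r$-th best item is then worth at least $v(g_{nr})\ge\mathrm{OPT}_r$. So this balanced allocation is optimal at every quantile.

## 6 Conclusions and Future Work

We determined how far the quantile must be shifted to compensate for not knowing it, for every $p$-mean and for both balanced and unconstrained allocations. In most of these settings, either no shift is needed or guessing the median is optimal. The exception is balanced allocation with $p<0$. There, combining the solutions for many quantiles lowers the threshold from $1/2$ to $1/e$.

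Several questions remain. We have not determined the best constant in place of $4$ in Theorem 5(a). We also do not know whether polynomial time algorithms must lose a factor that grows as $\delta\to0$. Our thresholds concern deterministic allocations. A uniform lottery over optimal allocations for the quantiles $\varepsilon,2\varepsilon,\dots,\lfloor1/\varepsilon\rfloor\varepsilon$ attains ratio $\lfloor1/\varepsilon\rfloor$ in expectation, and the best trade-off for lotteries is open. Finally, one could ask how the thresholds fall when the planner may learn a few bits about the quantile.
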